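# Pointwise Compact Approximations of Superposition Operators and the Boyd Indices

Claude

*Autonomous unpublished manuscript*

Several multiplier rules for nonsmooth vector optimization assume that the constraint mapping has a norm bounded, pointwise compact approximation. We determine when a superposition operator has one. Let the integrand be a Carathéodory mapping between separable Hilbert spaces, and let the function space be separable and rearrangement invariant with nontrivial Boyd indices, for instance $L_p$ with $1<p<\infty$. Such an approximation exists exactly when the integrand is uniformly Lipschitz and the difference quotients of the operator are relatively compact in each direction. The remainder can then be taken to be zero. The criterion fails in every other separable rearrangement invariant space on the unit interval, and in $C[0,1]$. Second-order criteria are obtained for superposition operators from $L_{2p}$ to $L_p$, and for $C^{1,1}$ mappings on separable Banach spaces with the bounded approximation property.

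## 1. Introduction

An approximation is a set of linear or bilinear mappings that replaces a derivative in a Taylor formula whose remainder is uniform in the direction. The notion is due to Jourani and Thibault [7] at order one and to Allali and Amahroq [1] at order two. Khanh and Tuan [8, 9] required of these sets only sequential compactness for pointwise convergence (p-compactness). In [9] they studied

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\in -K,$$

where $f:X\to Y$, $g:X\to Z$, and $Y,Z$ are ordered by closed convex cones $C,K$. Their necessary conditions assume a norm bounded p-compact approximation of $g$. For Lipschitz or $C^{1,1}$ data in finite dimensions, the Clarke Jacobian or Hessian supplies one. In function spaces it is not evident that the assumption holds even for $x\mapsto x^+$ on $L_p$ at the origin. The obvious candidate, the set of multiplications by indicator functions, is not p-compact.

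The known theories do not decide this question. A superposition operator from $L_p$ to itself, $p<\infty$, is Fréchet differentiable only if it is affine [3], and the standard semismoothness results need a gap between the two norms [5, 17]. Every calm mapping has a bounded approximation [4], but without compactness. The generalized Jacobians of [14] are compact in a weak operator topology. Finally, $x\mapsto x^+$ is not compactly Lipschitzian at $0$ in the sense of [16].

We settle the question for superposition operators on a separable rearrangement invariant space $E$.

- If the Boyd indices of $E$ are nontrivial, a bounded p-compact approximation exists exactly when the integrand is uniformly Lipschitz and the difference quotients are relatively compact (Theorems 3.1 and 3.3). This covers all uniformly Lipschitz, directionally differentiable integrands, with no norm gap.
- For every other $E$, and for $C[0,1]$, one fixed positively homogeneous Lipschitz integrand has no such approximation (Theorem 3.5).

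Theorem 4.1 is the second-order criterion from $L_{2p}$ to $L_p$. Theorem 4.2 provides a substitute for the Clarke Hessian on separable spaces with the bounded approximation property. These results concern the hypotheses of the multiplier rules, and only bounded approximations are considered.

The main tool is Proposition 3.4. If the mean oscillation of $y$ is dominated by that of $x$ on every dyadic interval, then $y=Px$ for a triangular operator $P$ that is bounded on all $L_p$, $1<p<\infty$. Its Hilbert space model is Lance's interpolation theorem for nest algebras [10]. The proof uses a Calderón–Zygmund stopping construction in the spirit of [11], with a second stopping rule that enforces triangularity. The converse uses copies of the Haar system as in [12], together with classical averaging over a group of isometries.

All spaces are real. We write $L(X,Y)$ and $B(X,X,Y)$ for the bounded linear and bilinear mappings, and $x^*\otimes y$ for $x\mapsto x^*(x)y$. The symbol $|\cdot|$ denotes Hilbert norms and Lebesgue measure. The family $\mathcal D_n$ consists of the dyadic subintervals of $\Omega=[0,1)$ of length $2^{-n}$, and $n(I)=n$ for $I\in\mathcal D_n$. The corresponding conditional expectation is $\mathbb E_n$, and $r_n$, $n\ge1$, are the Rademacher functions.

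Section 2 collects the tools. Sections 3 and 4 treat orders one and two.

## 2. Preliminaries

Throughout, $X,Y,Z$ are Banach spaces and $V,W$ are separable Hilbert spaces.

**Definition 2.1** [7, 1, 9]. *Let $f:X\to Y$ and $x_0\in X$.*

*(i) A set $A\subseteq L(X,Y)$ is a first-order approximation of $f$ at $x_0$ if*
$$f(x_0+x)-f(x_0)\in Ax+o(\|x\|).$$

*(ii) If moreover $B\subseteq B(X,X,Y)$ and*
$$f(x_0+x)-f(x_0)\in Ax+B(x,x)+o(\|x\|^2),$$
*then $(A,B)$ is a second-order approximation.*

*(iii) A bounded set of linear or bilinear mappings is p-compact if each of its sequences has a subsequence converging pointwise, in the norm of $Y$, to one of its elements.*

For bounded sets, (iii) is the asymptotic p-compactness of [9]. We say that $f$ has *compact quotients* at $x_0$ if $(f(x_0+t_ku)-f(x_0))/t_k$ has a convergent subsequence whenever $u\in X$ and $t_k\to0^+$.

**Lemma 2.2.** *Let $X$ be separable and $A\subseteq L(X,Y)$ bounded. Suppose that $Az$ is relatively compact for all $z$ in a set with dense linear span. Then $A$ maps compact sets to relatively compact sets, and the pointwise closures of $A$ and $\operatorname{co}A$ are p-compact. Likewise, a bounded set $B\subseteq B(X,X,Y)$ has p-compact pointwise closure if every $B(a,b)$ is relatively compact.*

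*Proof.* The first assertion follows from the common Lipschitz bound. Convex hulls of relatively compact sets are relatively compact by Mazur's theorem. On bounded sets, pointwise convergence can be tested on a countable dense set. It is therefore metrizable, and a diagonal argument applies. □

Let $E$ be a separable rearrangement invariant space on $\Omega$ with $\|1\|_E=1$; see [13, Section 2.a]. Its norm is order continuous and lies between the $L_1$ and $L_\infty$ norms. Dyadic step functions are dense, and conditional expectations are contractions. The space $E(V)$ consists of the measurable $x:\Omega\to V$ with $|x|\in E$.

The Boyd indices $p_E\le q_E$ are called *nontrivial* if $1<p_E$ and $q_E<\infty$. This holds for $L_p$ and the Lorentz spaces $L_{p,q}$ with $1<p<\infty$, $1\le q<\infty$. It fails for $L_1$ and $L\log L$.

**Proposition 2.3** [13, 2.b.3, 2.b.11, 2.c.6].

*(i) The Boyd indices of $E$ are nontrivial if and only if the Haar system is unconditional in $E$.*

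*(ii) In that case $E\subseteq L_p$ for some $p>1$. A linear operator of norm at most $c_p$ on each $L_p$, $1<p<\infty$, is bounded on $E$, with a bound depending only on $E$ and $(c_p)$.*

Part (ii) extends to operators $P:L_p(V)\to L_p(W)$. Given $z\in E(V)$, write $z=|z|\alpha$ and $Pz=|Pz|\beta$ with $|\alpha|,|\beta|\le1$, and apply (ii) to $u\mapsto\langle P(u\alpha),\beta\rangle$.

We use two martingale inequalities, valid for every filtration $(\mathcal G_k)$ and $1<p,s<\infty$; see [6, Chapters 3 and 4]. Burkholder's inequality bounds the $L_p$ norm of the martingale square function of $z\in L_p(V)$ by $c_p\|z\|_p$. Stein's inequality states that, for $w_k\ge0$,
$$\Big\|\Big(\sum_k\mathbb E(w_k\mid\mathcal G_k)^s\Big)^{1/s}\Big\|_p\le c_{p,s}\Big\|\Big(\sum_kw_k^s\Big)^{1/s}\Big\|_p. \tag{1}$$
The constants $c_p$ depend only on $p$ and may change from line to line.

**Lemma 2.4.** *Let $(\mathcal G_k)_{k\ge0}$ be a filtration of finite algebras. Let $\pi_k$ be $\mathcal G_k$-measurable fields of orthogonal projections of $V$, increasing in $k$ at each point. Put $R_k=\pi_k\mathbb E(\cdot\mid\mathcal G_k)$ and $d_k=R_k-R_{k-1}$. For $1<p<\infty$,*
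$$\Big\|\Big(\sum_{k\ge1}|d_kz|^2\Big)^{1/2}\Big\|_p\le c_p\|z\|_p, \tag{2}$$
*and, for finitely many $z_k\in\operatorname{range}d_k$,*
$$\Big\|\sum_kz_k\Big\|_p\le c_p\Big\|\Big(\sum_k|z_k|^2\Big)^{1/2}\Big\|_p. \tag{3}$$

*Proof.* We have
$$d_kz=\pi_{k-1}\big(\mathbb E(z\mid\mathcal G_k)-\mathbb E(z\mid\mathcal G_{k-1})\big)+\mathbb E\big((\pi_k-\pi_{k-1})z\mid\mathcal G_k\big).$$
Apply Burkholder's inequality to the first term. Apply (1) to the second, using $\sum_k|(\pi_k-\pi_{k-1})z|^2\le|z|^2$. This proves (2).

The $R_k$ are increasing orthogonal projections of $L_2(V)$. Hence $\int\langle\sum z_k,z\rangle=\sum\int\langle z_k,d_kz\rangle$, and (3) follows from (2) for the conjugate exponent. □

**Lemma 2.5.** *Let $w\in E(W)$. If all $r_nw$ lie within distance $\lambda$ of a compact set, then $\|w\|\le\lambda$.*

*Proof.* There is $v$ with $\liminf_n\|r_nw-v\|\le\lambda$. If $w,v$ are dyadic step functions, then $r_nw-v$ and $-r_nw-v$ are equidistributed for large $n$, so $\|r_nw-v\|\ge\|w\|$. By density, $\liminf_n\|r_nw-v\|\ge\|w\|$ in general. □

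Let $\varphi:\Omega\times V\to W$ be a Carathéodory mapping, that is, measurable in the first variable and continuous in the second. Its *superposition operator* is $N_\varphi(x)(s)=\varphi(s,x(s))$. For a given base point $x_0$ we put
$$h(s,a)=\varphi(s,x_0(s)+a)-\varphi(s,x_0(s)),\qquad H=N_h.$$
We call $\varphi$ *uniformly $L$-Lipschitz* if $\varphi(s,\cdot)$ is $L$-Lipschitz for almost every $s$. If, in addition, $\varphi(s,\cdot)$ is directionally differentiable at $x_0(s)$ for almost every $s$, then $N_\varphi$ has compact quotients at $x_0$, by dominated convergence.

## 3. First-order approximations

In this section $N_\varphi$ is assumed to map $E(V)$ into $E(W)$.

**Theorem 3.1** (Necessary condition). *Suppose that $N_\varphi$ has a p-compact first-order approximation $A$ at $x_0$, bounded by $L$. Then $\varphi$ is uniformly $L$-Lipschitz and $N_\varphi$ has compact quotients at $x_0$.*

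*Proof.* The second assertion follows from $H(t_ku)/t_k=P_ku+o(1)$ with $P_k\in A$.

For the first, fix $a,b\in V$ and a set $S$ of small positive measure, and put
$$x_n=1_S\frac{a+b}2+r_n1_S\frac{a-b}2. \tag{4}$$
Then $H(x_n)=w_0+r_nw$, where $w_0$ does not depend on $n$ and $w=\frac121_S(h(\cdot,a)-h(\cdot,b))$. All $H(x_n)$ lie within distance $(\frac L2|a-b|+o(1))\|1_S\|$ of the compact set $A(1_S(a+b)/2)$. Here $o(1)\to0$ as $|S|\to0$, uniformly in $n$ and $S$. Lemma 2.5 gives
$$\|1_S(h(\cdot,a)-h(\cdot,b))\|\le(L|a-b|+o(1))\|1_S\|.$$
Thus $|h(s,a)-h(s,b)|\le L|a-b|$ almost everywhere. Let $a,b$ run through a countable dense set and use continuity. □

This is akin to Appell's theorem [2] that a Darbo condition forces a superposition operator to be Lipschitz.

**Remark 3.2.** On $L_p$, $1<p<\infty$, a *norm* compact approximation exists only for affine integrands. Let $x_n$ vanish outside $S$ and take the values $a,b,-a-b$ cyclically on the traces in $S$ of consecutive intervals of length $3^{-n}$. Then $x_n\to0$ weakly, and so does $P_nx_n$ whenever $P_n$ converges in norm. On the other hand, $H(x_n)$ tends weakly to
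$$\tfrac131_S\big(h(\cdot,a)+h(\cdot,b)+h(\cdot,-a-b)\big).$$
This function therefore has norm $o(\|1_S\|)$, so the sum in parentheses vanishes almost everywhere. Hence $h(s,\cdot)$ is additive and continuous, and so linear, for almost every $s$.

For pointwise compactness, the conditions of Theorem 3.1 are sufficient.

**Theorem 3.3** (Sufficient condition). *Let the Boyd indices of $E$ be nontrivial. Suppose that $\varphi$ is uniformly $L$-Lipschitz and that $N_\varphi$ has compact quotients at $x_0$. Then there is a convex p-compact set $A\subseteq L(E(V),E(W))$ such that*
$$N_\varphi(x_0+x)-N_\varphi(x_0)\in Ax\qquad\text{whenever }\|x\|\le1. \tag{5}$$
*It is bounded by $c_EL$, where $c_E$ depends only on $E$.*

A *nest* in $V$ is an increasing sequence of finite dimensional subspaces $V_n$ with dense union and $V_0=\{0\}$. Fix nests $(V_n)$ and $(W_n)$, with orthogonal projections $\Pi_n$ and $\Pi'_n$. Let $\mathcal X_n$ and $\mathcal Y_n$ be the finite dimensional spaces of $\mathcal D_n$-step functions with values in $V_n$ and $W_n$. For a dyadic interval $I$ put
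$$D_x(I)=\min_{c\in V_{n(I)}}\int_I|x-c|,\qquad D_y(I)=\min_{c\in W_{n(I)}}\int_I|y-c|.$$

**Proposition 3.4.** *Let $x\in L_q(V)$ for some $q>1$, and let $y\in L_1(W)$. Suppose that $D_y(I)\le D_x(I)$ for every dyadic interval $I$. Then there is a linear operator $P$ with*
$$Px=y,\qquad P\mathcal X_n\subseteq\mathcal Y_n\ \ (n\ge0),\qquad\|P\|_{L_p(V)\to L_p(W)}\le c_p\ \ (1<p<\infty).$$

*Proof.* Put
$$\mu(I)=\frac{D_x(I)}{|I|},\qquad a_I=\Pi'_{n(I)}\frac1{|I|}\int_Iy,\qquad D^m(I)=\sum_{J\in\mathcal D_m,\ J\subseteq I}D_x(J)\quad(m\ge n(I)).$$
Comparison with a minimizing constant gives
$$\int_I|y-a_I|\le2D_y(I)\le2D_x(I). \tag{6}$$
The first inequality has the same form for $x$. For disjoint dyadic intervals $J\subseteq I$ we have $\sum_JD_x(J)\le D_x(I)$. Finally, $D^m(I)$ is the distance in $L_1(I;V)$ from $x$ to $\mathcal X_m$, so it tends to $0$.

*Step 1: stopping intervals.* If $D_x(I)=0$, the *children* of $I$ are its two halves. Otherwise, let $m=m(I)>n(I)$ be the least integer with $D^m(I)\le D_x(I)/16$. The children of $I$ are then the maximal dyadic intervals $J\subseteq I$ satisfying
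$$n(J)=m\qquad\text{or}\qquad\frac1{|J|}\int_J|y-a_I|>32\mu(I).$$
By (6) they are proper subintervals, and they form a finite partition of $I$. The dyadic parent of a child violates the second condition. Hence
$$|a_J-a_I|\le64\mu(I)\quad\text{for every child }J. \tag{7}$$

By (6), the children with $n(J)<m$ have total length at most $|I|/16$. The other children satisfy $\sum D_x(J)\le D_x(I)/16$. Applying the Cauchy–Schwarz inequality to each group gives
$$\sum_{J\text{ child of }I}|J|\mu(J)^{1/2}=\sum_J\big(|J|D_x(J)\big)^{1/2}\le\tfrac12|I|\mu(I)^{1/2}. \tag{8}$$
Both (7) and (8) also hold when $D_x(I)=0$.

Let $\mathcal S_0=\{\Omega\}$, and let $\mathcal S_{k+1}$ consist of the children of the members of $\mathcal S_k$. These finite partitions generate a filtration $(\mathcal G_k)$. Define $R_k$ and $d_k$ as in Lemma 2.4, with $\pi_k=\Pi_{n(I)}$ on $I\in\mathcal S_k$. Define $R'_k$ and $d'_k$ in the same way for $W$. Each $R_k$ is a contraction of $L_p(V)$, $1\le p<\infty$, and fixes $\mathcal X_k$. So $R_k$ converges pointwise to the identity, and likewise $R'_k$.

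For $I\in\mathcal S_k$ put $y_I=1_Id'_{k+1}y$. Since $R'_0=0$, (7) gives
$$y=\sum_k\sum_{I\in\mathcal S_k}y_I\ \text{ in }L_1(W),\qquad|y_I|\le64\mu(I)1_I. \tag{9}$$
If $\mu(I)>0$, then $y_I\in\mathcal Y_{m(I)}$.

*Step 2: coefficient functionals.* Fix $I\in\mathcal S_k$ with $\mu(I)>0$, and write $m=m(I)$. By the Hahn–Banach theorem there is $\sigma\in L_\infty(I;V)$ that annihilates $\mathcal X_{m-1}$ and satisfies
$$|\sigma|\le1,\qquad\int_I\langle\sigma,x\rangle=D^{m-1}(I)>D_x(I)/16.$$
Let $\mathcal L$ be the family of maximal intervals $J\subseteq I$ in $\bigcup_l\mathcal S_l$ with $\mu(J)\le\mu(I)/64$. Let $G$ be the operator that replaces a function $z$ on each $J\in\mathcal L$ by $\Pi_{n(J)}|J|^{-1}\int_Jz$ and leaves it unchanged elsewhere. Then $G$ is symmetric for the integral pairing, is a contraction of $L_\infty$, and maps $\mathcal X_{m-1}$ into itself. Moreover,
$$\int_I|x-Gx|\le2\sum_{J\in\mathcal L}D_x(J)\le D_x(I)/32.$$
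Put $\psi_I=G\sigma$ and $c_I(z)=|I|^{-1}\int_I\langle\psi_I,z\rangle$. It follows that
$$|\psi_I|\le1,\qquad c_I=0\text{ on }\mathcal X_{m(I)-1},\qquad c_I(x)\ge\mu(I)/32. \tag{10}$$

*Step 3: a square function estimate.* For $j\ge0$, let $\Omega_{I,j}$ be the union of those $J\in\mathcal S_{k+j}$ inside $I$ for which $\mu(J)>\mu(I)/64$. Iterating (8) gives
$$|\Omega_{I,j}|\le8\cdot2^{-j}|I|.$$
Every other $J\in\mathcal S_{k+j}$ inside $I$ is contained in a member of $\mathcal L$. For such $J$, the function $1_J\psi_I$ belongs to the range of $R_{k+j}$, so it is orthogonal to $d_{k+j+1}z$. Also $c_I(R_kz)=0$ by (10), because $n(I)\le m-1$.

Let $1<p<\infty$ and $z\in L_p(V)$, and fix $1<r<\min\{p,2\}$. Expand $z=R_kz+\sum_{j\ge0}d_{k+j+1}z$. Hölder's inequality yields
$$|c_I(z)|\le\sum_{j\ge0}\frac1{|I|}\int_{\Omega_{I,j}}|d_{k+j+1}z|\le\sum_{j\ge0}(8\cdot2^{-j})^{1-1/r}\Big(\frac1{|I|}\int_I|d_{k+j+1}z|^r\Big)^{1/r}.$$
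From now on, sums over $I$ omit the intervals with $\mu(I)=0$. For each $j$, apply (1) with the exponents $p/r$ and $2/r$, and then (2). Summing the geometric series in $j$, we obtain
$$\Big\|\Big(\sum_k\sum_{I\in\mathcal S_k}|c_I(z)|^21_I\Big)^{1/2}\Big\|_p\le c_p\|z\|_p. \tag{11}$$

*Step 4: the operator.* Define
$$Pz=\sum_k\sum_{I\in\mathcal S_k}\frac{c_I(z)}{c_I(x)}\,y_I.$$
The inner sum lies in the range of $d'_{k+1}$. By (9) and (10), $|y_I|/c_I(x)\le2^{11}1_I$. Hence (3) and (11) show that the series converges in $L_p(W)$ and that $\|Pz\|_p\le c_p\|z\|_p$. By (9), $Px=y$.

If $z\in\mathcal X_n$, then by (10) only intervals with $m(I)\le n$ contribute. For these, $y_I\in\mathcal Y_n$. □

*Proof of Theorem 3.3.* We may assume $L=1$. The contractions $U_n=\Pi_n\mathbb E_n$ of $E(V)$ and $U'_n=\Pi'_n\mathbb E_n$ of $E(W)$ converge pointwise to the identity.

The mappings $u\mapsto H(tu)/t$, $0<t\le1$, are $1$-Lipschitz, and their values at each $u$ form a relatively compact set. Hence $\{H(z)/\|z\|:z\in\mathcal X_n,\ 0<\|z\|\le1\}$ is relatively compact for each $n$. We can therefore choose $0=k_0<k_1<\cdots$ such that, for $l\ge1$,
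$$\|H(z)-U'_{k_l}H(z)\|\le2^{-l}\|z\|\qquad(z\in\mathcal X_{k_{l-1}},\ \|z\|\le1).$$
Put $k_{-1}=0$ and $\Delta_l=U_{k_l}-U_{k_{l-1}}$ for $l\ge0$.

Fix $x$ with $0<\|x\|\le1$. Let
$$y=H(x),\qquad e_l=(\mathrm{Id}-U'_{k_l})H(U_{k_{l-1}}x),$$
so that $\|e_l\|\le2^{-l}\|x\|$. Suppose $k_l\le n(I)<k_{l+1}$. On $I$, the function $U'_{k_l}H(U_{k_{l-1}}x)$ is a constant in $W_{n(I)}$. Also $\int_I|x-U_{k_{l+1}}x|\le2D_x(I)$. The pointwise Lipschitz estimate now gives
$$D_y(I)\le\int_I\big(|x-U_{k_{l-1}}x|+|e_l|\big)\le2D_x(I)+\int_I\big(|\Delta_lx|+|\Delta_{l+1}x|+|e_l|\big). \tag{12}$$

We absorb the last three terms by enlarging $V$. Put $Z_l=V_{k_{l+1}}\oplus V_{k_{l+1}}\oplus\mathbb R$, and consider the Hilbert sum and nest
$$\widetilde V=V\oplus\bigoplus_{l\ge0}Z_l,\qquad\widetilde V_n=V_n\oplus\bigoplus_{l:\ k_{l+1}\le n}Z_l.$$
Let $\widetilde{\mathcal X}_n$ be the associated spaces of step functions. By (2) and Proposition 2.3,
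$$Fz=\big(z,(\Delta_lz,\Delta_{l+1}z,0)_{l\ge0}\big)$$
defines an operator $E(V)\to E(\widetilde V)$ whose norm is bounded in terms of $E$.

Let $\mathcal K$ be the set of all $\big(0,(0,0,\beta_l)_l\big)$, where $\beta_l$ is a scalar $\mathcal D_{k_{l+1}}$-step function with $\|\beta_l\|_E\le2^{-l}$. This is a compact subset of $E(\widetilde V)$, bounded by $2$. Take $b\in\mathcal K$ with $\beta_l=\mathbb E_{k_{l+1}}|e_l|/\|x\|$, and a unit functional $x^*$ with $x^*(x)=\|x\|$. Set
$$\tilde x=(F+x^*\otimes b)x.$$
For $I$ as in (12), the space $Z_l$ is orthogonal to $\widetilde V_{n(I)}$. So $D_{\tilde x}(I)$ dominates $D_x(I)$ and the integral of each of the last three terms in (12). Therefore $D_y(I)\le5D_{\tilde x}(I)$ for all $I$.

By Propositions 3.4 and 2.3, $y=P\tilde x$ for some $P$ in
$$\mathcal A=\{P\in L(E(\widetilde V),E(W)):\ \|P\|\le c'_E,\ P\widetilde{\mathcal X}_n\subseteq\mathcal Y_n\text{ for all }n\},$$
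where $c'_E$ depends only on $E$. Since each $\mathcal Y_n$ is finite dimensional, Lemma 2.2 applies to $\mathcal A$. It then applies to
$$A_0=\{P(F+x^*\otimes b):P\in\mathcal A,\ \|x^*\|\le1,\ b\in\mathcal K\}.$$
This set does not depend on $x$, and $H(x)\in A_0x$. The pointwise closure of $\operatorname{co}A_0$ is the required set $A$. □

The condition on $E$ cannot be weakened. For digits $a_j\in\{-1,0,1\}$ put
$$\theta\Big(\sum_{j\ge1}a_j4^{-j}\Big)=\sum_{j\ge1}(-1)^ja_j4^{-j}.$$
If two digit sequences first differ at $j$, the arguments differ by at least $4^{-j}/3$ and the values by at most $8\cdot4^{-j}/3$. So $\theta$ is well defined and $8$-Lipschitz on a subset of $[-\frac13,\frac13]$. Extend it to a Lipschitz function on $\mathbb R$ vanishing outside $[-1,1]$, and put
$$\varphi_*(u,v)=\begin{cases}v\,\theta(u/v)&\text{if }v>0,\\0&\text{if }v\le0.\end{cases}$$
This function is Lipschitz and positively homogeneous on $\mathbb R^2$. Thus $N_{\varphi_*}$ is Lipschitz and equals its own directional derivative at $0$.

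**Theorem 3.5** (Necessity of the Boyd condition). *The operator $N_{\varphi_*}:E(\mathbb R^2)\to E$ has a bounded p-compact first-order approximation at $0$ if and only if the Boyd indices of $E$ are nontrivial. If $T$ is an uncountable compact metric space, then $N_{\varphi_*}:C(T)^2\to C(T)$ has no such approximation at $0$.*

*Proof.* Theorem 3.3 gives the "if" part. Conversely, let $A$ be such an approximation, bounded by $L$. Homogeneity and p-compactness give $N_{\varphi_*}(x)\in Ax$ for every $x$.

*Step 1: prescribing a diagonal.* Fix $M\in\mathbb N$ and signs $\varepsilon_0,\dots,\varepsilon_{M-1}$, and put $\nu=2^M-1$. Let $h_1,\dots,h_\nu$ be the nonconstant Haar functions, with values $0,\pm1$, in their usual order. The level of $h_i$ is $\ell(i)=\lfloor\log_2i\rfloor$. Given $n_1<\dots<n_\nu$, define
$$G_1=\Omega,\qquad\xi_i=1_{G_i}r_{n_i},\qquad G_{2i}=\{\xi_i=1\},\qquad G_{2i+1}=\{\xi_i=-1\}.$$
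The families $(\xi_i)$ and $(h_i)$ have the same joint distribution. The functionals $\xi_i^*(z)=|G_i|^{-1}\int\xi_iz$ are biorthogonal to $(\xi_i)$ and have norms at most $2^M$.

Let $\eta>0$. Choose $j_1<\dots<j_\nu$ such that $(-1)^{j_i}=\varepsilon_{\ell(i)}$ and the numbers $\delta_i=4^{-j_i}$ satisfy $\sum_{k>i}\delta_k\le\eta\delta_i$. Write $u_i=\sum_{k\le i}\delta_k\xi_k$, with $u_0=0$. Choose the $n_i$ successively, so large that
$$|\xi_i^*(z)|\le\eta\delta_i\qquad\text{for all }z\in A(u_{i-1},1).$$
This is possible because $G_i$ and $u_{i-1}$ are already determined, and $A(u_{i-1},1)$ is compact in $L_1$.

Take $P\in A$ with
$$P(u_\nu,1)=N_{\varphi_*}(u_\nu,1)=\sum_i\varepsilon_{\ell(i)}\delta_i\xi_i.$$
Applying $\xi_i^*$ and dividing by $\delta_i$ gives
$$|\xi_i^*(P(\xi_i,0))-\varepsilon_{\ell(i)}|\le\eta(1+2^ML).$$
Restrict $z\mapsto P(z,0)$ to $\operatorname{span}\{1,\xi_1,\dots,\xi_\nu\}$, and compose it with the conditional expectation onto that space. The correspondence $\xi_i\leftrightarrow h_i$ identifies this space isometrically with the subspace $\mathcal H_M\subseteq E$ of $\mathcal D_M$-step functions. Let $\eta\to0$ along a suitable sequence. We obtain an operator $S$ on $\mathcal H_M$ with $\|S\|\le L$ whose diagonal entry at $h_i$ is $\varepsilon_{\ell(i)}$.

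*Step 2: averaging.* The automorphisms $\gamma$ of the dyadic tree of depth $M$ act on $\mathcal H_M$ isometrically for the norms of both $E$ and $L_2$. They permute the Haar functions of each level, up to sign. Let $\bar S$ be the average of the operators $\gamma^{-1}S\gamma$. Then $\|\bar S\|\le L$, the diagonal entries $\varepsilon_{\ell(i)}$ are unchanged, and $\bar S$ commutes with every $\gamma$.

Given two distinct members of $\{1,h_1,\dots,h_\nu\}$, interchange the halves of the support of the later one. This automorphism negates that member and fixes the other. Hence $\bar S$ is diagonal. We have shown that changing signs level by level in a finite Haar expansion of mean zero has norm at most $L$.

*Step 3: conclusion.* Form the functions $\xi_i$ with $n_i=i$. Each $\xi_i$ is then a sum of Haar functions of level $i-1$. By Step 2, for arbitrary signs and scalars $\alpha_i$,
$$\Big\|\sum\pm\alpha_ih_i\Big\|=\Big\|\sum\pm\alpha_i\xi_i\Big\|\le L\Big\|\sum\alpha_i\xi_i\Big\|=L\Big\|\sum\alpha_ih_i\Big\|.$$
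The Haar system is thus unconditional, and Proposition 2.3 applies.

The same argument works in the closure of the dyadic step functions in $L_\infty$, which is $C(T_0)$ for the Cantor set $T_0$. There it gives a contradiction, since
$$\Big\|\sum_{k<M}h_{2^k}\Big\|_\infty=M,\qquad\Big\|\sum_{k<M}(-1)^kh_{2^k}\Big\|_\infty\le2.$$
An uncountable compact metric space $T$ contains a copy of $T_0$, and there is a bounded linear extension operator $C(T_0)\to C(T)$. Restriction commutes with superposition. An approximation on $C(T)$ would therefore give one on $C(T_0)$. □

We return to (P). Assume that $x_0$ is feasible and that $C$ and $K$ have nonempty interiors. Put $K_0=\operatorname{cone}(K+g(x_0))$. For bounded p-compact approximations $A_f$ and $A_g$, Theorem 3.1 of [9] gives the following necessary condition for local weak efficiency:

**(KT)** For every $u\in X$ there are $P\in A_f$, $Q\in A_g$ and a nonzero $(y^*,z^*)\in C^*\times K^*$ such that $\langle y^*,Pu\rangle+\langle z^*,Qu\rangle\ge0$ and $\langle z^*,g(x_0)\rangle=0$.

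Here $C^*$ and $K^*$ are the positive dual cones. The sets built in Theorem 3.3 are large, but they can be adjusted to make this test as sharp as possible.

**Corollary 3.6.** *Let $X$ be separable. Suppose that $f$ and $g$ are Lipschitz near $x_0$, directionally differentiable at $x_0$, and have bounded p-compact first-order approximations there. Then (KT) fails for some choice of such approximations if and only if there is $u\in X$ with*
$$\{f'(x_0;u),-f'(x_0;-u)\}\subseteq-\operatorname{int}C,\qquad\{g'(x_0;u),-g'(x_0;-u)\}\subseteq-\operatorname{int}K_0.$$

*Proof.* By separation, (KT) fails at $u$ exactly when $A_fu\subseteq-\operatorname{int}C$ and $A_gu\subseteq-\operatorname{int}K_0$. By p-compactness, $A_fu$ and $A_gu$ contain the displayed pairs. This proves necessity.

For sufficiency we may take $\|u\|=1$. Select $P_x\in A_f$ with $f(x_0+x)-f(x_0)=P_xx+o(\|x\|)$, and fix $\eta>0$. If $x/\|x\|$ is within $\eta$ of $\pm u$, then $P_xu=\pm f'(x_0;\pm u)+O(\eta)+o(1)$. Otherwise $\operatorname{dist}(u,\mathbb Rx)\ge\eta/2$, so there is $x^*$ with $x^*(x)=0$, $x^*(u)=1$ and $\|x^*\|\le2/\eta$. In this case replace $P_x$ by
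$$P_x+x^*\otimes(f'(x_0;u)-P_xu).$$
By Lemma 2.2, the pointwise closure of the resulting operators, for small $x$, is a bounded p-compact approximation. It maps $u$ into $-\operatorname{int}C$ if $\eta$ and the neighborhood are small enough. The mapping $g$ is treated in the same way. □

**Example 3.7.** Let $D\subseteq\mathbb R^d$ be bounded and open, $1<p<\infty$ and $X=W^{2,p}(D)$. Consider the Bellman operator
$$\mathcal Bx=\max_{1\le i\le m}\big(\operatorname{tr}(a_i\nabla^2x)-b_i\big),$$
with bounded measurable matrices $a_i$ and $b_i\in L_p(D)$. The constraint $\|\mathcal Bx\|_p\le\tau$ has the form required in (P), with $g(x)=(\mathcal Bx,-\tau)$ and the solid cone $K=\{(z,t):\|z\|_p\le t\}$.

The nonlinearity acts on the highest derivatives, so no Sobolev embedding provides a norm gap. However, the integrand is convex and uniformly Lipschitz, and $D$ with normalized measure is isomorphic to $\Omega$. Composing the set from Theorem 3.3 with $\nabla^2$ gives a bounded p-compact approximation of $g$, with zero remainder, at every point of $X$.

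## 4. Second-order approximations

### 4.1. Superposition operators

By (5), the pair $(A,\{0\})$ is a second-order approximation. So, for nontrivial Boyd indices, the conditions of Theorem 3.1 also characterize the existence of a bounded p-compact pair $(A,B)$ for $N_\varphi:E(V)\to E(W)$.

We now prescribe a single operator as the first-order part. Let $1\le p<\infty$, and let $N_\varphi$ map $L_{2p}(V)$ into $L_p(W)$. Let $\Lambda(s)\in L(V,W)$ be such that $\Lambda(\cdot)a$ is measurable for each $a$ and $\|\Lambda(\cdot)\|\in L_{2p}$. We write $\Lambda$ also for the multiplication operator, and put $\rho(s,a)=h(s,a)-\Lambda(s)a$.

**Theorem 4.1** (Necessary and sufficient condition). *There is a bounded p-compact $B$ such that $(\{\Lambda\},B)$ is a second-order approximation of $N_\varphi$ at $x_0$ if and only if both conditions below hold.*

*(i) For some $L$, almost every $s$ and all $a,b\in V$,*
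$$|\rho(s,a)-\rho(s,b)|\le L(|a|+|b|)|a-b|.$$

*(ii) For every $u\in L_{2p}(V)$ and $t_k\to0^+$, the sequence $t_k^{-2}N_\rho(t_ku)$ has a convergent subsequence in $L_p(W)$.*

*In that case $B$ can be chosen with $N_\rho(x)\in B(x,x)$ for all $\|x\|\le1$.*

*Proof.* Suppose that $B$ exists and is bounded by $L_0$. Condition (ii) follows from p-compactness. Take $x_n$ as in (4), and put $z=1_S(a+b)/2$. Since $\|1_S\|_{2p}^2=\|1_S\|_p$, all $N_\rho(x_n)$ lie within distance
$$\big(L_0(|a|+|b|)|a-b|+o(1)\big)\|1_S\|_p$$
of the compact set $B(z,z)$. Lemma 2.5 gives (i), as in Theorem 3.1.

Conversely, put $\tilde\rho(s,a)=\rho(s,a)/|a|$ and $\tilde\rho(s,0)=0$. By (i), $|\rho(s,b)|\le L|b|^2$. For $|a|\ge|b|>0$,
$$|\tilde\rho(s,a)-\tilde\rho(s,b)|\le\frac{|\rho(s,a)-\rho(s,b)|}{|a|}+|\rho(s,b)|\frac{|a|-|b|}{|a||b|}\le3L|a-b|.$$
By (ii), the quotients $N_{\tilde\rho}(t_ku)/t_k$ have an almost everywhere convergent subsequence. They are dominated by $L|u|$, so this subsequence converges in $L_{2p}(W)$.

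Apply Theorem 3.3 at $0$, with $E=L_{2p}$, to the integrands $a\mapsto|a|$ and $\tilde\rho$. Call the resulting sets $A_1$ and $A_2$. By Hölder's inequality, the bilinear mappings
$$(u,v)\mapsto(P_1u)(P_2v),\qquad P_1\in A_1,\ P_2\in A_2,$$
form a bounded p-compact set $B$. For $\|x\|\le1$ we have $N_\rho(x)=|x|N_{\tilde\rho}(x)\in B(x,x)$. Finally, $\{\Lambda\}$ is a first-order approximation because $\|N_\rho(x)\|_p\le L\|x\|_{2p}^2$. □

### 4.2. Mappings of class $C^{1,1}$

When the derivative is Lipschitz, neither the superposition structure nor unconditionality is needed. The next result applies in particular to mappings defined on $L_1$ or $C[0,1]$.

**Theorem 4.2** (Necessary and sufficient condition). *Let $X$ be separable with the bounded approximation property. Let $f:X\to Y$ have a Lipschitz Fréchet derivative near $x_0$, and put*
$$q_t(u)=t^{-2}\big(f(x_0+tu)-f(x_0)-tf'(x_0)u\big).$$
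*There is a bounded p-compact $B$ such that $(\{f'(x_0)\},B)$ is a second-order approximation at $x_0$ if and only if $q_{t_k}(u)$ has a convergent subsequence whenever $u\in X$ and $t_k\to0^+$. In that case the second-order remainder can be taken to be zero near $x_0$.*

*Proof.* Necessity follows from $q_{t_k}(u)=M_k(u,u)+o(1)$ with $M_k\in B$.

For sufficiency, recall that $X$ is isomorphic to a complemented subspace of a Banach space with a basis [15]. After composing $f$ with the projection and renorming, we may assume that $X$ has a basis $(e_n)$ whose projections satisfy $\|S_n\|\le1$ and $\|\mathrm{Id}-S_n\|\le1$, with $S_0=0$.

For $0<t\le t_0$, the derivatives $q_t'$ are $L$-Lipschitz on the ball of radius $2$, and $q_t(0)=0$, $q_t'(0)=0$. By the hypothesis and the common Lipschitz bound, the values $q_t(u)$ form a relatively compact set when $u$ ranges over a compact subset of that ball. The same holds for $q_t'(u)v$, with $u$ in a compact subset of the unit ball and $v$ in a compact set, because for small $\eta>0$
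$$\|q_t'(u)v-\eta^{-1}(q_t(u+\eta v)-q_t(u))\|\le\tfrac12L\eta\|v\|^2.$$

Fix $t$ and a unit vector $u$. The numbers $\tau_n=\|u-S_nu\|$ decrease to $0$. Put $n_0=0$, and let $n_{j+1}$ be the least $n>n_j$ with $\tau_n\le\tau_{n_j}/2$. Set
$$u_j=S_{n_j}u,\qquad T_j=q_t'(u_j),\qquad w_j=q_t(u_{j+1})-q_t(u_j)-T_j(u_{j+1}-u_j).$$
Then $\|u_{j+1}-u_j\|\le\tau_{n_j}\le2^{-j}$ and $\|w_j\|\le L\tau_{n_j}^2/2$.

If $\tau_{n_j}>0$, choose $x_j^*$ of norm at most $1$ that vanishes on the range of $S_{n_{j+1}-1}$ and satisfies
$$x_j^*(u)=\tau_{n_{j+1}-1}\ge\tau_{n_j}/2.$$
Put $v_j=w_j/x_j^*(u)$, so that $\|v_j\|\le L\tau_{n_j}$. If $\tau_{n_j}=0$, put $x_j^*=0$ and $v_j=0$. Define
$$P_{t,u}=\sum_{j\ge0}(T_{j+1}-T_j)(\mathrm{Id}-S_{n_{j+1}})+\sum_{j\ge0}x_j^*\otimes v_j.$$
Both series converge in norm, and $\|P_{t,u}\|\le4L$. Since $T_0=0$, summation by parts gives
$$P_{t,u}u=\sum_j\big(T_j(u_{j+1}-u_j)+w_j\big)=q_t(u).$$

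Only indices with $n_{j+1}\le n$ contribute to $P_{t,u}e_n$, and there are at most $n$ of them. For these, $u_j$ and $u_{j+1}$ lie in the unit ball of $\operatorname{span}\{e_1,\dots,e_n\}$. Hence $(T_{j+1}-T_j)e_n$ and $w_j$ lie in a compact set independent of $t$ and $u$. For any $\eta>0$, either $\|v_j\|\le L\eta$, or $v_j$ is a multiple of $w_j$ by a scalar in $[0,2/\eta]$. So these $v_j$ also range over a totally bounded set. It follows that $\{P_{t,u}e_n\}_{t,u}$ is relatively compact for each $n$.

Choose a unit functional $u^*$ with $u^*(u)=1$, and put $M_{t,u}(a,b)=u^*(a)P_{t,u}b$. By Lemma 2.2, the pointwise closure $B$ of these bilinear mappings is bounded and p-compact. Finally,
$$M_{t,u}(tu,tu)=t^2q_t(u)=f(x_0+tu)-f(x_0)-tf'(x_0)u.\qquad\square$$

We do not know whether the bounded approximation property can be removed from Theorem 4.2.
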